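# Sampling methods for the largest eigenvalue (singular value) of nonnegative tensors and their product complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many products $\mathcal Ax^{m-1}$ are needed to approximate the spectral radius of a nonnegative tensor of order $m$ and dimension $n$, scaled to have largest row sum one. Chen, Qi, Yang and Yang analyzed a power-type method under the assumption $\rho(\mathcal A+\tau\mathcal E)-\rho(\mathcal A)\le C\tau$, where $\mathcal E$ is the all-ones tensor. In general their bound for accuracy $\epsilon$ grows at least like $C\epsilon^{-1}\ln(1/\epsilon)$. Under the same assumption, and in exact arithmetic, we give a randomized method whose expected number of products is at most
$$m\,(\ln 2C)^2(\ln n)^5\exp\big(O(\sqrt{\ln(1/\epsilon)})\big).$$
The method reads no entries, uses no transposed products, and always returns a correct answer. A version of it converges for every nonnegative tensor. Without the assumption, the bound gains a factor that depends on a Hölder exponent and can be exponential in $n$. For symmetric nonnegative tensors, and for the largest singular value in the sense of Lim, no assumption is needed. We also show that deterministic coordinatewise methods need about $1/\epsilon$ products in the worst case. This class contains the power-type methods started from the all-ones vector.

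*MSC:* 15A18, 15A69, 65F15, 68W20

*Keywords:* Nonnegative tensor; Eigenvalue; Singular value; Randomized algorithm; Convergence; Complexity

## 1. Introduction

Let $\mathcal A=(a_{i_1\cdots i_m})$ be a tensor of order $m\ge2$ and dimension $n\ge2$ with nonnegative entries. For a vector $x$ put
$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad (x^{[s]})_i=x_i^s.$$
Following Qi [20] and Lim [16], a complex number $\lambda$ is an eigenvalue of $\mathcal A$ if $\mathcal Ax^{m-1}=\lambda x^{[m-1]}$ for some complex $x\ne0$. The largest modulus of an eigenvalue is the spectral radius $\rho(\mathcal A)$. We call one evaluation of $\mathcal Ax^{m-1}$ a *product*. A power-type method sees the tensor only through products, and its iteration count is essentially its number of products.

Ng, Qi and Zhou [18] extended the power method to nonnegative tensors. Since their iteration may fail to converge, Chen, Qi, Yang and Yang [6] applied it inexactly to $\mathcal A+\tau\mathcal E$ with $\tau$ decreasing to zero. They proved convergence for every nonnegative tensor. Their complexity theorem [6, Theorem 3.3] assumes $\rho(\mathcal A+\tau\mathcal E)-\rho(\mathcal A)\le C\tau$. As soon as one entry $a_{ij\cdots j}$ vanishes, its bound grows at least like $C\epsilon^{-1}\ln(1/\epsilon)$.

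Several other bounds are available. Hu, Huang and Qi [13] split a tensor into weakly irreducible blocks, on which a power method converges linearly at a rate depending on the block. The value iteration bounds of Allamigeon, Gaubert, Katz and Skomra [2], applied to $\mathcal A+\tau\mathcal E$, give $O(\epsilon^{-1}\ln(C/\epsilon))$ products. Newton–Noda methods [17,23] converge quadratically for weakly irreducible tensors, but forming one Jacobian from products takes about $n$ of them. Friedland and Gaubert [10] proved polynomial time approximability for weakly irreducible tensors, and Ahmadinejad, Jambulapati, Saberi and Sidford [1] gave an almost linear time algorithm for matrices. Both of these work with the entries. Thus, for the class of tensors treated in [6], every worst-case product count known to us contains a power of $1/\epsilon$ or a power of $n$.

Without a sign condition, such a power is unavoidable. At inverse polynomial accuracy, the largest eigenvalue of a symmetric matrix requires a number of products of order $n$, even with randomization [4]. In the other direction, Jambulapati, Shiragur and Sidford [15] recovered spectral approximations of structured symmetric matrices, including M-matrices, from polylogarithmically many products. Their approach relies on symmetry, which is absent here.

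In this paper we remove both powers for nonnegative tensors that satisfy the assumption of [6]. Our main result, Theorem 3.4, gives an expected product count that is polylogarithmic in $n$ and $C$ and is $\epsilon^{-o(1)}$ in the accuracy. For example, if $m$ is fixed, $C\le n^{O(1)}$ and $\epsilon=1/n$, then $n^{o(1)}$ products suffice. To our knowledge this is new even for nonsymmetric nonnegative matrices. The result is asymptotic, and its constants are large.

The outer iteration is a regularized, inexact form of Noda's iteration [19,17]. The main new ingredient is the inner iteration, which solves a diagonally dominant system using products on one side only. It builds on the following known ideas.

- The row sampler combines Cauchy sketches [14], precision sampling [3] and bit tests [9].
- Correcting a Monte Carlo solution by its residual goes back to Halton [12].
- Chains of shifted systems and recursive preconditioning are used in [1,8].
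- Making a randomized approximation so accurate that its random choices can be reused is an idea from space-bounded computation [7,22].

Section 2 collects basic facts. Section 3 presents the outer iteration and the convergence and complexity theorems. The inner iteration is constructed in Section 4. Section 5 treats symmetric tensors and singular values. Section 6 gives two examples, one of which yields the lower bound for coordinatewise methods.

Throughout, $d=m-1$, $\mathbf 1$ is the all-ones vector, and $x\circ y$ is the entrywise product. Inequalities, minima, logarithms and exponentials of vectors are entrywise. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. All constants in $O(\cdot)$ are absolute. We use exact real arithmetic, including elementary functions, and may draw independent standard Cauchy variables.

## 2. Preliminaries

**Lemma 2.1.** (See [5,24].) *Let $\mathcal A$ be a nonnegative tensor.*

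1. *$\rho(\mathcal A)$ is an eigenvalue with a nonnegative eigenvector. This vector is positive if $\mathcal A$ is positive.*
2. *If $x>0$ and $\mathcal Ax^d\le\lambda x^{[d]}$, then $\rho(\mathcal A)\le\lambda$.*
3. *If $x\ge0$, $x\neq0$ and $\mathcal Ax^d\ge\lambda x^{[d]}$, then $\rho(\mathcal A)\ge\lambda$.*

In particular, $\rho$ is nondecreasing in the entries. One product gives the largest row sum $\|\mathcal A\mathbf 1^d\|$. Leaving aside the zero tensor, **we assume from now on that this sum is one**. Then $\rho(\mathcal A)\le1$ and every entry is at most one.

For a nonnegative tensor $\mathcal B$, a vector $x>0$ and an index tuple $I=(i_1,\dots,i_d)$, let
$$w_{iI}=b_{iI}\,x_{i_1}\cdots x_{i_d}/x_i^d,\qquad r_i(x)=\sum_Iw_{iI},\qquad\bar\lambda(x)=\max_ir_i(x).$$
Thus $\rho(\mathcal B)\le\bar\lambda(x)$. Define a nonnegative matrix $J=J(x)$ by
$$(Jz)_i=\sum_Iw_{iI}\,\frac{z_{i_1}+\dots+z_{i_d}}d.$$
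Note that $J\mathbf 1=r(x)$.

**Lemma 2.2.** *For every $z>0$ and every real vector $v$,*
$$r_i(x\circ z^{[1/d]})\le (Jz)_i/z_i,\tag{2.1}$$
$$r_i(x\circ\exp(v/d))\ge(Jv)_i-r_i(x)(v_i-1).\tag{2.2}$$
*Moreover, $Jv$ can be computed from $m$ products of $\mathcal B$ with positive vectors.*

**Proof.** We have
$$r_i(x\circ z^{[1/d]})=\sum_Iw_{iI}(z_{i_1}\cdots z_{i_d})^{1/d}/z_i.$$
The arithmetic–geometric mean inequality gives (2.1). Taking $z=\exp v$ and using $\exp s\ge1+s$ in each term gives (2.2).

The map $s\mapsto\mathcal B(x\circ(\mathbf 1+sv))^d$ is a polynomial of degree at most $d$. Its derivative at zero is $d\,x^{[d]}\circ Jv$. For $v\neq0$, interpolate it at $s=j/(m\|v\|)$, $j=0,\dots,d$. All the vectors involved are positive. □

The next lemma describes the perturbation of an arbitrary nonnegative tensor. Put $\kappa_0=0$ and $\kappa_j=1+d\kappa_{j-1}$, so that $\kappa_n=1+d+\dots+d^{n-1}$. For matrices this gives the classical Hölder exponent $1/n$.

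**Lemma 2.3.** *For $0<\tau\le1$ we have $\rho(\mathcal A+\tau\mathcal E)-\rho(\mathcal A)\le2n^d\tau^{1/\kappa_n}$.*

**Proof.** Let $\lambda=\rho(\mathcal A+\tau\mathcal E)$, and let $x$ be a positive eigenvector for $\lambda$. Relabel and scale so that $1=x_1\ge\dots\ge x_n$, and put $x_{n+1}=0$. Let $s=(\lambda-\rho(\mathcal A))/(2n^d)$, which lies in $[0,1]$.

Fix $1\le j\le n$, and obtain $y$ from $x$ by setting the coordinates after the $j$th to zero. By Lemma 2.1(3), some $i\le j$ satisfies $(\mathcal Ay^d)_i\le\rho(\mathcal A)x_i^d$. Hence
$$\lambda x_i^d\le\rho(\mathcal A)x_i^d+n^dx_{j+1}+n^d\tau.$$
Since $x_i\ge x_j$, this gives $x_{j+1}\ge2sx_j^d-\tau$.

If $\tau<s^{\kappa_n}$, induction yields $x_{j+1}>s^{\kappa_j}$ for $j=1,\dots,n$. This contradicts $x_{n+1}=0$. Therefore $s\le\tau^{1/\kappa_n}$. □

## 3. Inexact inverse iteration and convergence analysis

We first state what the inner iteration achieves. The proof is given in Section 4.

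**Theorem 3.1.** *Let $P$ be a real $n\times n$ matrix with $\|P\|\le1$, accessible only through $v\mapsto Pv$. Let $0<\delta\le1/2$ and $M=(1+\delta)I-P$. Given $b$, Algorithm 4.1 stops with probability one and returns $z$ with $\|b-Mz\|\le\|b\|/2$. The expected number of products with $P$ is at most*
$$(\ln n)^5\exp\big(O(\sqrt{\ln(1/\delta)})\big).$$
*The expected number of other operations is at most $n(\ln n)^3$ times a bound of the same form.*

### 3.1. The perturbed tensor

Fix $0<\tau\le1$ and put
$$\mathcal B=\mathcal A+\tau\mathcal E,\qquad\gamma=1+1/\tau,\qquad V=1+2\ln\gamma,\qquad T(x)=(\mathcal Bx^d)^{[1/d]}.$$
The quantities $r$, $\bar\lambda$ and $J$ now refer to $\mathcal B$. A product with $\mathcal B$ costs one product with $\mathcal A$, because $\mathcal Ex^d=(\sum_ix_i)^d\,\mathbf 1$.

**Algorithm 3.1.** The input is $\tau$ and a tolerance $0<\epsilon\le1/2$.

*Step 1.* Set $\delta=\epsilon/(6V)$ and $h=\lceil\ln\gamma\rceil$. Compute
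$$\mu=\|T^h(\mathbf 1)\|^{1/h},\qquad x=\min_{0\le j<h}\mu^{-j}T^j(\mathbf 1).$$

*Step 2.* Replace $x$ by $T(x)$. Set $\lambda=\bar\lambda(x)$ and $M=(1+\delta)I-J(x)/\lambda$. Use Theorem 3.1 to find $z$ with $\|\mathbf 1-Mz\|\le1/2$.

*Step 3.* If $\|z\|\ge1/(4\delta)$, return $\lambda$. Otherwise replace $x$ by $x\circ z^{[1/d]}$ and go to Step 2.

The minimum in Step 1 is a standard construction for monotone homogeneous maps; see [2,11].

**Theorem 3.2.** *For every nonnegative $\mathcal A$ with largest row sum one, Algorithm 3.1 stops with probability one, and its output satisfies*
$$(1-\epsilon)\lambda\le\rho(\mathcal A+\tau\mathcal E)\le\lambda.$$
*Step 2 is executed at most $2+6V\ln(2/\delta)$ times. The expected number of products is at most*
$$m\,V(\ln n)^5\exp\big(O(\sqrt{\ln(V/\epsilon)})\big).\tag{3.1}$$

**Proof.** Write $\rho=\rho(\mathcal B)$, and let $x^*$ be a positive eigenvector for $\rho$ with smallest coordinate one. Call $x>0$ *balanced* if $\max_ix_i^d\le\gamma\min_ix_i^d$. The entries of $\mathcal B$ lie in $[\tau,\gamma\tau]$, so $T(x)$ is balanced for every $x>0$. In particular, $x^*$ is balanced.

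The map $T$ is monotone and homogeneous of degree one. Applying it to $T(x)\le\bar\lambda(x)^{1/d}x$ shows that
$$\bar\lambda(T(x))\le\bar\lambda(x).\tag{3.2}$$

Consider Step 1. Since $\mu^{-h}T^h(\mathbf 1)\le\mathbf 1$,
$$T(x)\le\mu\min_{1\le j\le h}\mu^{-j}T^j(\mathbf 1)\le\mu x.$$
Also $\mathbf 1\le x^*$ gives $T^h(\mathbf 1)\le\rho^{h/d}x^*$. Hence the starting vector satisfies
$$\bar\lambda(x)\le\mu^d\le\rho\gamma^{1/h}\le3\rho.$$

Now consider one execution of Step 2. The matrix $J/\lambda$ is nonnegative and has norm one, so Theorem 3.1 applies. The Neumann series gives $M^{-1}\ge I/(1+\delta)$ entrywise. As
$$\tfrac12\mathbf 1\le Mz\le\tfrac32\mathbf 1,\tag{3.3}$$
the vector $z$ is positive, and Step 3 is well defined.

Let $v_i=d\ln(x_i^*/x_i)+c$, with $c$ chosen so that $\min_iv_i=1$. Both $x$ and $x^*$ are balanced, so $\mathbf 1\le v\le V\mathbf 1$. The vector $x\circ\exp(v/d)$ is a multiple of $x^*$. Thus (2.2) gives
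$$(Jv)_i\le\rho+r_i(x)(v_i-1)\le\rho+\lambda(v_i-1).$$
With $\Delta=1-\rho/\lambda\ge0$, it follows that $Mv\ge\Delta\mathbf 1$. By (3.3) and $M^{-1}\ge0$ we get $\Delta z\le\frac32v$, and hence
$$\Delta\le\frac{3V}{2\|z\|}.\tag{3.4}$$
If the algorithm stops in Step 3, then $\Delta\le6V\delta=\epsilon$. This proves the accuracy claim.

Suppose it does not stop, and let $\lambda'$ be the next value of $\lambda$. By (2.1), (3.2) and (3.3),
$$\lambda'\le\max_i\frac{(Jz)_i}{z_i}\le\lambda\Big(1+\delta-\frac1{2\|z\|}\Big)\le\lambda\Big(1-\frac1{4\|z\|}\Big).$$
Here $1/(4\|z\|)\ge\max\{\delta,\Delta/(6V)\}$, by the test in Step 3 and by (3.4). Consequently,
$$\lambda'-\rho\le\Big(1-\frac1{6V}\Big)(\lambda-\rho),\qquad\lambda-\rho\ge\lambda-\lambda'\ge\delta\rho.$$
Initially $\lambda-\rho\le2\rho$. These two inequalities therefore give the stated number of executions of Step 2.

By Lemma 2.2, each product with $J/\lambda$ costs $m$ tensor products. Step 1 uses $h\le V$ products. The bound of Theorem 3.1 holds for each call conditionally on the earlier ones. Summing gives (3.1), since the factor $\ln(2/\delta)$ is absorbed by the exponential. □

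### 3.2. The general nonnegative tensor

**Definition 3.1.** Let $C,\kappa\ge1$. We say that $\mathcal A$ has the *perturbation bound* $(C,\kappa)$ if
$$\rho(\mathcal A+\tau\mathcal E)-\rho(\mathcal A)\le C\tau^{1/\kappa}\qquad(0<\tau\le1).$$

The case $\kappa=1$ is Assumption 3.1 of [6]. There it is imposed along a geometric sequence of values of $\tau$, which by monotonicity affects only the value of $C$. By Lemma 2.3, every nonnegative tensor has the perturbation bound $(2n^d,\kappa_n)$.

Much better bounds often hold. If $x>0$ and $\mathcal Ax^d\le\rho(\mathcal A)x^{[d]}$, then Lemma 2.1(2) allows
$$\kappa=1,\qquad C=\big(n\max_ix_i/\min_ix_i\big)^d.\tag{3.5}$$

The following algorithm needs no knowledge of $C$ or $\kappa$.

**Algorithm 3.2.** For $l=1,2,\dots$, run Algorithm 3.1 with $\tau=\exp(-2^l)$ and tolerance $2^{-l^2}$. Call its output $\lambda_l$.

**Theorem 3.3.** *For every nonnegative $\mathcal A$ with largest row sum one, $\lambda_l\to\rho(\mathcal A)$. For each perturbation bound $(C,\kappa)$ of $\mathcal A$,*
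$$0\le\lambda_l-\rho(\mathcal A)\le2^{1-l^2}+2C\exp(-2^l/\kappa).$$
*The first $l$ rounds use at most $m(\ln n)^5\,2^{O(l)}$ products in expectation.*

**Proof.** By Theorem 3.2 and $\rho(\mathcal A)\le1$, a run with tolerance $\epsilon'$ satisfies
$$0\le\lambda-\rho(\mathcal A)\le\frac{\epsilon'+C\tau^{1/\kappa}}{1-\epsilon'}.\tag{3.6}$$
This gives the error estimate, and Lemma 2.3 then gives convergence. In round $l$ we have $V=O(2^l)$ and $\ln(V/\epsilon')=O(l^2)$. Summing (3.1) gives the count. □

We can now state the main result.

**Theorem 3.4.** *Let $\mathcal A$ be nonnegative with largest row sum one and perturbation bound $(C,\kappa)$, and let $0<\epsilon\le1/2$. Algorithm 3.1 with $\tau=(\epsilon/(2C))^\kappa$ and tolerance $\epsilon/4$ returns $\lambda$ such that*
$$\lambda-\epsilon\le\rho(\mathcal A)\le\lambda.$$
*It accesses $\mathcal A$ only through products with positive vectors. Their expected number is at most*
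$$m\,(\kappa\ln2C)^2(\ln n)^5\exp\big(O(\sqrt{\ln(1/\epsilon)})\big).\tag{3.7}$$
*The expected number of other operations is at most $n(\ln n)^3$ times a bound of the same form.*

*Without knowing $C$ and $\kappa$, Algorithm 3.2 reaches the same accuracy within (3.7), with the exponent $2$ replaced by an absolute constant.*

**Proof.** By (3.6), the error is at most $(\epsilon/4+\epsilon/2)/(1-\epsilon/4)\le\epsilon$. We have
$$V=O\big(\kappa\ln(2C)\ln(1/\epsilon)\big),\qquad\sqrt{\ln(4V/\epsilon)}\le\sqrt{\ln 4V}+\sqrt{\ln(1/\epsilon)}.$$
Also $V\exp(O(\sqrt{\ln 4V}))=O(V^2)$. Substituting in (3.1) gives (3.7). The other operations are counted by Theorem 3.1, together with $O(mn)$ operations for each interpolation.

For Algorithm 3.2, apply Theorem 3.3 with the least $l$ such that $2^{1-l^2}\le\epsilon/2$ and $2^l\ge\kappa\ln(4C/\epsilon)$. □

**Remark.** For $\kappa=1$, this replaces the factor $C\epsilon^{-1}\ln(1/\epsilon)$ of [6, Theorem 3.3] by $m(\ln2C)^2(\ln n)^5\epsilon^{-o(1)}$. When $n$ is small, one may instead form $J$ column by column in Step 2. This gives a deterministic method with $O(mnV\ln(V/\epsilon))$ products. The purpose of the next section is to remove the factor $n$.

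## 4. Inner iteration by sampling

Call a random matrix $X$ *$(\eta,p)$-small* if, for each fixed vector $v$,
$$\Pr\big(\|Xv\|>\eta\|v\|\big)\le p.$$
This is much weaker than a bound on $\|X\|$. By conditioning, a product of independent matrices that are $(\eta,p)$-small and $(\eta',p')$-small is $(\eta\eta',p+p')$-small.

### 4.1. Sampling all rows at once

**Lemma 4.1.** *Let $0<\eta,p<1$. There is a procedure that makes*
$$Q=O\big(\eta^{-4}(\ln n)^2\ln(n/p)\big)$$
*products with a real $n\times n$ matrix $F$, performs $O(Qn)$ other operations, and returns a matrix $\widehat F$ with at most $Q$ nonzero entries per row. If $\|F\|\le1$, then $\widehat F-F$ is $(\eta,p)$-small.*

**Proof.** Put
$$\ell=\lceil\log_2n\rceil,\quad\beta=\eta/8,\quad u=(\ell+1)/\beta,\quad\theta=2u/\beta,\quad c=2/\pi.$$
Label the index $j$ by the $\ell$ binary digits of $j-1$. Let $\omega_1,\dots,\omega_n$ be independent standard Cauchy variables. Recall that $\sum_jg_j\omega_j$ has the law of $\sigma\omega_1$, where $\sigma=\sum_j|g_j|$. Recall also that, for $y>0$,
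$$\frac{c\sigma}{y+\sigma}\le\Pr(|\sigma\omega_1|\ge y)=c\arctan\frac\sigma y\le\frac{c\sigma}y.\tag{4.1}$$

With $\ell+1$ products we obtain, for every row $f$ of $F$, the numbers
$$Y_0=\sum_jf_j\omega_j,\qquad Y_a=\sum_{j:\ \text{digit }a\text{ of its label is }1}f_j\omega_j\quad(1\le a\le\ell).$$
Form a label whose digit $a$ is $1$ exactly when $|Y_a|>|Y_0|/2$. If $|Y_0|\ge\theta$ and this label belongs to an index $j$, let $\tilde f$ have the single nonzero entry
$$\tilde f_j=(\theta/c)\operatorname{sign}(Y_0\omega_j).$$
Otherwise let $\tilde f=0$.

Assume $\|f\|_1\le1$. We first bound the bias of $\tilde f$. Let $\Omega_j$ be the event that $|f_j\omega_j|\ge\theta+u$ and that each of $Y_0,\dots,Y_\ell$, with any $j$th term deleted, has modulus at most $u$.

On $\Omega_j$ we have $|Y_0|\ge\theta>4u$. If digit $a$ of the label of $j$ is $0$, then $|Y_a|\le u$. If it is $1$, then $|Y_a-Y_0|\le2u$. So the procedure selects $j$, and $\tilde f_j=(\theta/c)\operatorname{sign}f_j$. In particular, the events $\Omega_j$ are disjoint.

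The sums with the $j$th term deleted are independent of $\omega_j$. By (4.1), they are all at most $u$ in modulus with probability at least $1-\beta$. Since $\theta/(\theta+u+1)\ge1-\beta$, another use of (4.1) gives
$$(1-2\beta)|f_j|\le\frac\theta c\Pr(\Omega_j)\le|f_j|.$$
Moreover, $(\theta/c)\Pr(|Y_0|\ge\theta)\le\|f\|_1$. Hence the outcomes outside $\bigcup_j\Omega_j$ contribute at most $2\beta$ to $\mathbb E\tilde f$ in the $1$-norm. Altogether,
$$\|\mathbb E\tilde f-f\|_1\le4\beta=\eta/2.$$

Repeat the construction independently $s=\lceil24\theta\eta^{-2}\ln(2n/p)\rceil$ times, and let $\widehat F$ be the average. For fixed $v$ with $\|v\|=1$, the variable $X=\sum_j\tilde f_jv_j$ satisfies
$$|X|\le\theta/c\le2\theta,\qquad\mathbb EX^2\le(\theta/c)^2\Pr(|Y_0|\ge\theta)\le2\theta.$$
By Bernstein's inequality, the average of $s$ copies deviates from $\mathbb EX$ by more than $\eta/2$ with probability at most $2\exp(-s\eta^2/(24\theta))\le p/n$. A union bound over the rows proves smallness. The number of products is $Q=(\ell+1)s$, and the remaining counts follow from the construction. □

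### 4.2. The recursion

Let $P$ and $\delta$ be as in Theorem 3.1. Set
$$k=\big\lceil\sqrt{\log_2(1/\delta)}\,\big\rceil,\qquad K=2^k,\qquad L=k+8,$$
$$\alpha=\frac1{64K^2},\qquad t=\lceil2K\ln(n/\alpha)\rceil,\qquad p=\frac1{2^{L+2}nt}.$$
For $0\le l\le L$ let
$$\delta_l=\delta K^{L-l},\qquad M_l=(1+\delta_l)I-P.$$
Then $M_L=M$, $\delta_0\ge K^8\ge1/\alpha$ and $\|M_l^{-1}\|\le1/\delta_l$. For $l\ge1$ put $F_l=M_{l-1}M_l^{-1}$. From
$$F_l=I+(K-1)\delta_lM_l^{-1},\qquad F_l^{-1}=I-(1-1/K)\delta_{l-1}M_{l-1}^{-1}$$
we obtain
$$\|F_l\|\le K,\qquad\|I-F_l^{-1}\|\le1-1/K,\qquad\|F_l^{-1}\|\le2.\tag{4.2}$$

The algorithm builds linear maps $H_l$ that approximate $F_l$ in norm but are expensive to apply. It uses them only to draw sparse samples, which can then be applied without any product. By a *sample of $H_l$* we mean $2K$ times the output of Lemma 4.1 for the matrix $H_l/(2K)$, with $\eta=\alpha/2$ and the above $p$.

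Once $H_1,\dots,H_l$ are fixed, a *solver of level $l$* is a random matrix drawn as follows. The solver of level $0$ is $I/(1+\delta_0)$. For $l\ge1$, draw two solvers $Z,Z'$ of level $l-1$ and two samples $\widehat H,\widehat H'$ of $H_l$, all with fresh random numbers. The solver is
$$Z\widehat H+Z'\widehat H'\,(I-M_lZ\widehat H).\tag{4.3}$$
Only the samples are stored. A solver is applied to a vector by evaluating (4.3) recursively, computing the repeated term once.

**Algorithm 4.1.**

*Step 1.* For $l=1,\dots,L$ in turn, draw and store $t$ independent solvers $Z_1,\dots,Z_t$ of level $l-1$. Define the linear map $S_l$ by $S_lv=z_t$, where
$$z_0=0,\qquad z_j=z_{j-1}+Z_j(v-M_lz_{j-1}).$$
Define $H_l=M_{l-1}S_l$.

*Step 2.* Compute $z=S_Lb$. If $\|b-Mz\|\le\|b\|/2$, return $z$. Otherwise discard all samples and go to Step 1.

Say that level $l\ge1$ is *good* if $\|I-M_lS_l\|\le\alpha$.

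**Lemma 4.2.** *Condition on $S_1,\dots,S_l$, and suppose that these levels are good. If $W$ is a newly drawn solver of level $l$, then $I-M_lW$ is $(\alpha,p_l)$-small, where $p_l=(2^{l+1}-2)p$.*

**Proof.** For $l=0$ the matrix is $P/(1+\delta_0)$, whose norm is at most $\alpha$.

Let $l\ge1$. Since $H_l=F_lM_lS_l$, goodness and (4.2) give $\|H_l-F_l\|\le K\alpha$ and $\|H_l\|\le2K$. Thus Lemma 4.1 applies. For fixed $v$ with $\|v\|=1$, with probability at least $1-p$,
$$\|(F_l-\widehat H)v\|\le2K\alpha,\qquad\text{and hence}\qquad\|\widehat Hv\|\le2K.$$
The solver $Z$ is independent of $\widehat H$. By induction, except on a further event of probability at most $p_{l-1}$,
$$\|(I-M_{l-1}Z)\widehat Hv\|\le2K\alpha.$$
Because $M_l=F_l^{-1}M_{l-1}$, we have the identity
$$I-M_lZ\widehat H=F_l^{-1}\Big[(F_l-\widehat H)+(I-M_{l-1}Z)\widehat H\Big].$$
So $I-M_lZ\widehat H$ is $(8K\alpha,\,p+p_{l-1})$-small. Finally, (4.3) gives
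$$I-M_lW=(I-M_lZ'\widehat H')(I-M_lZ\widehat H).$$
The two factors are independent. The claim follows from $(8K\alpha)^2=\alpha$ and $2(p+p_{l-1})=p_l$. □

The next lemma turns accuracy for each fixed vector into accuracy in norm. This allows one map $H_l$ to serve all later samples.

**Lemma 4.3.** *Condition on $S_1,\dots,S_{l-1}$, and suppose that these levels are good. Then level $l$ is good with probability at least $1-2^lntp$.*

**Proof.** For each solver $Z_j$ in Step 1,
$$I-M_lZ_j=(I-F_l^{-1})+F_l^{-1}(I-M_{l-1}Z_j).$$
By (4.2), Lemma 4.2 and $2\alpha\le1/(2K)$, this matrix is $(1-1/(2K),\,p_{l-1})$-small. The factors in
$$I-M_lS_l=(I-M_lZ_t)\cdots(I-M_lZ_1)$$
are independent, and $(1-1/(2K))^t\le\alpha/n$. Hence the product is $(\alpha/n,\,tp_{l-1})$-small.

Apply this to the $n$ coordinate vectors. With probability at least $1-ntp_{l-1}$, every entry of $I-M_lS_l$ has modulus at most $\alpha/n$, and then level $l$ is good. It remains to note that $p_{l-1}\le2^lp$. □

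**Proof of Theorem 3.1.** The test in Step 2 ensures that any returned vector is correct. By Lemma 4.3, all levels are good with probability at least $1-2^{L+1}ntp=1/2$. In that case the test is passed. So the expected number of attempts is at most two.

We now bound the cost of one attempt, whether or not it succeeds.

Applying a solver of level $l$ takes two applications of solvers of level $l-1$ and one product with $P$. It therefore takes $2^l-1$ products. Consequently, applying $S_l$ or $H_l$ takes at most $t2^l$ products.

Let $D_l$ be the number of products needed to draw a solver of level $l$. A sample takes $Q$ applications of $H_l$, so
$$D_0=0,\qquad D_l\le2D_{l-1}+2Qt\,2^l.$$
Hence $D_l\le2lQt\,2^l$. One attempt uses at most
$$t\sum_{l=0}^{L-1}D_l+t2^L+1=O(LQt^22^L)$$
products. Our parameters satisfy
$$2^L=256K,\qquad t=O\big(K(k+\ln n)\big),\qquad Q=O\big(K^8(\ln n)^2(k+\ln n)\big).$$
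The total is thus $O(k^4K^{11}(\ln n)^5)$, which is the asserted bound.

A solver of level $l$ contains $2^{l+1}-2$ samples, each with at most $Qn$ nonzero entries. So the other operations amount to $O(Qn)$ per product with $P$. This proves the last assertion. □

## 5. Symmetric tensors and singular values

For symmetric tensors, the perturbation bound is automatic, and we obtain relative accuracy.

**Theorem 5.1.** *Let $\mathcal A$ be a symmetric nonnegative tensor and $0<\epsilon\le1/2$. A number $\lambda$ with $\rho(\mathcal A)\le\lambda\le(1+\epsilon)\rho(\mathcal A)$ can be computed with an expected number of products at most*
$$m^3(\ln n)^7\exp\big(O(\sqrt{\ln(1/\epsilon)})\big).\tag{5.1}$$

**Proof.** Normalize as in Section 2. A symmetric nonnegative tensor satisfies (see [21])
$$\rho(\mathcal A)=\max\{x^T(\mathcal Ax^d):\ x\ge0,\ \|x\|_m=1\}.$$
Taking $x=n^{-1/m}\mathbf 1$ gives $\rho(\mathcal A)\ge1/n$. The same formula and Hölder's inequality give $\rho(\mathcal A+\tau\mathcal E)\le\rho(\mathcal A)+\tau n^d$.

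Run Algorithm 3.1 with $\tau=\epsilon/(4n^m)$ and tolerance $\epsilon/4$. Then
$$\rho(\mathcal A)\le\lambda\le\frac{1+\epsilon/4}{1-\epsilon/4}\,\rho(\mathcal A)\le(1+\epsilon)\rho(\mathcal A).$$
Here $V=O(m\ln n\,\ln(1/\epsilon))$. The count follows from (3.1), as in the proof of Theorem 3.4. □

Now let $\mathcal F\in\mathbb R^{n_1\times\dots\times n_m}$ be nonnegative. For $u=(u_1,\dots,u_m)$, let $g_j(u)\in\mathbb R^{n_j}$ be the contraction of $\mathcal F$ with all these vectors except $u_j$. Following Lim [16], a real number $\sigma$ is a singular value if there are nonzero real vectors $u_j$ with $g_j(u)=\sigma u_j^{[m-1]}$ for every $j$.

**Corollary 5.1.** *Let $n=n_1+\dots+n_m$ and $0<\epsilon\le1/2$. The largest singular value of any nonnegative $\mathcal F$ can be computed within a factor $1+\epsilon$ from an expected number of evaluations of $(g_1,\dots,g_m)$ bounded by (5.1).*

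**Proof.** By [6, equation (5.3) and Corollary 5.2], there is a symmetric nonnegative tensor $\operatorname{sym}(\mathcal F)$ of order $m$ and dimension $n$ with
$$\operatorname{sym}(\mathcal F)u^{m-1}=(m-1)!\,\big(g_1(u),\dots,g_m(u)\big),$$
whose spectral radius is $(m-1)!$ times the largest singular value of $\mathcal F$. Apply Theorem 5.1 to it. □

**Remark.** For a nonnegative rectangular tensor, [6, Theorem 5.7] identifies the nonzero singular values with the nonzero eigenvalues of a nonnegative square lifting. Theorems 3.3 and 3.4 apply to that lifting, with its own perturbation bound.

## 6. Examples and a lower bound

The first example shows that the exponent in Lemma 2.3 is sharp. In particular, the assumption $\kappa=1$ can fail for every order, including $m=2$.

**Example 6.1.** Let $(\mathcal Ax^d)_j=x_{j+1}x_1^{d-1}$ for $j<n$, and let the last row be zero. For a nonzero eigenvalue, the equations force $x_n=x_{n-1}=\dots=x_1=0$. Thus $\rho(\mathcal A)=0$.

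Let $\lambda=\rho(\mathcal A+\tau\mathcal E)$, and let $x$ be a positive eigenvector with $x_1=1$. Then $x_{j+1}\le\lambda x_j^d$ for $j<n$, and $\tau\le\lambda x_n^d$. Induction gives $x_j\le\lambda^{\kappa_{j-1}}$, and hence $\lambda\ge\tau^{1/\kappa_n}$.

We next show that a bound like (3.7) cannot be reached by tuning a power-type method. After $j$ products, let the *history* of index $i$ be the list of the $i$th coordinates of the $j$ answers.

**Definition 6.1.** A deterministic method is *coordinatewise* if it has the following two properties.

1. Each coordinate of the next query is a function of that coordinate's history and of the multiset of all histories. The function is the same for all coordinates.
2. The decision to stop and the output depend only on the multiset of histories.

Norms and inner products of earlier vectors are functions of this multiset. So the definition covers Algorithms 3.1, 3.2 and 4.5 of [6] started from $\mathbf 1$. It also covers their variants with shifts, momentum or extrapolation, and Krylov methods started from $\mathbf 1$.

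**Theorem 6.1.** *Let $m\ge2$, $0<\epsilon\le1/18$, $k=\lfloor1/\epsilon\rfloor$ and $n=3k$. There are two nonnegative tensors of order $m$ and dimension $n$, with largest row sum one and perturbation bound $(\exp(54)\,n^d,1)$, such that any coordinatewise method approximating both spectral radii within $\epsilon$ uses more than $k$ products.*

**Proof.** Consider tensors of the form $(\mathcal Ax^d)_i=w_ix_{\pi(i)}^d$, where $\pi$ is a permutation. Put $b=1-9\epsilon$.

The first tensor has one cycle, with $2k$ weights $1$ followed by $k$ weights $b$. The second has two cycles. One has $k$ weights $1$ followed by $k$ weights $b$, and the other has $k$ weights $1$.

Each cycle has a positive eigenvector whose eigenvalue is the geometric mean of its weights. By Lemma 2.1, the two spectral radii are $b^{1/3}\le1-3\epsilon$ and $1$. Along a cycle, the $d$th powers of consecutive coordinates of this eigenvector have ratio in $[b,1/b]$. Scale the vector on each cycle to have smallest coordinate one. Since $b^{-3k}\le\exp(54)$, formula (3.5) gives the stated perturbation bound.

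Call $(w_i,w_{\pi(i)},\dots,w_{\pi^{j-1}(i)})$ the $j$-word of $i$. The two tensors have the same multiset of $k$-words: the word consisting of ones occurs $k+1$ times in each, and the words containing $b$ coincide. They therefore have the same multiset of $j$-words for every $j\le k$.

We claim that after $j\le k$ products, the history of an index is the same function of its $j$-word for both tensors. This is trivial for $j=0$. If it holds for $j<k$, then the multisets of histories agree. The next query $x_i$ is thus the same function of the $j$-word of $i$. The answer $w_ix_{\pi(i)}^d$ is then the same function of the $(j+1)$-word, which proves the claim.

A method that stops within $k$ products on either tensor consequently gives the same output on both. The spectral radii differ by at least $3\epsilon$, so this output cannot be within $\epsilon$ of both. □

For fixed $m$, Theorem 3.4 needs only $\exp(O(\sqrt{\ln(1/\epsilon)}))$ expected products on every tensor with this dimension and perturbation bound. We do not claim that this count is optimal. In particular, we do not know whether a number of products polylogarithmic in $nC/\epsilon$ suffices when $\kappa=1$.
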